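# One Attack for Every Statistic: The Reconstruction Threshold of Subset Queries under Mean-Square Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dinur and Nissim (PODS, 2003) showed that a database can be reconstructed from subset sums with error $o(\sqrt n)$. Choromanski and Malkin (PODS, 2012) carried the attack over to certain graph statistics. They asked what can be proved when the answers depend on the hidden structure itself, and so are no longer linear in the data.

We determine the reconstruction threshold for every statistic that depends only on the records a query selects. The database $D$ is a subset of $n$ possible records, a query is a set $S$, and the exact answer is $h(D\cap S)$ for an arbitrary function $h$. The curator fixes a table of answers, whose error is the root mean square over uniformly random $S$. Specifically, we prove:

- One attack, which is not told $h$, outputs a mostly correct list of records that accounts for the answers up to a constant multiple of the error. Its running time is polynomial in $n$ and in the ratio of the range of $h$ to the error.
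- This attack is optimal for blatant non-privacy. Suppose that under the prior, the probability of each record given the others is bounded away from 1. If unbounded adversaries who know $h$, the prior and the mechanism can reconstruct almost everything from every mechanism with error $\alpha$, then our attack does so from every mechanism with error $o(\alpha)$.
- It is also optimal for partial reconstruction when records are present independently with probability $n^{-\Omega(1)}$. No adversary can guarantee to extract more records, up to constant factors in the error and the count and an additive $o(1)$.

The attack also works against interactive mechanisms with bounded error on each answer, even over exponentially large domains. It then loses a factor $O(\sqrt{\log m})$ in the error for databases of at most $m$ records.

The attacking algorithm adapts a junta-testing procedure of Iyer, Tal and Whitmeyer. Our main contribution is the pair of optimality theorems, which construct a matching defense for each statistic.

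**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases; G.3 [Probability and Statistics]: Probabilistic Algorithms

**General Terms:** Algorithms, Theory

**Keywords:** Data Privacy, Graph Privacy, Reconstruction Attacks, Blatant Non-privacy, Nonlinear Queries

## 1. INTRODUCTION

A curator of sensitive data is often asked to evaluate a statistic on subpopulations. The statistic may be a count, but it may equally be a median, the output of a learning algorithm, or the size of a largest matching in part of a network. Reconstruction attacks tell the curator how much error is unavoidable. If answers of a given accuracy let an adversary recover almost the whole database, then that accuracy is *blatantly non-private*, whichever mechanism produced the answers.

**The Dinur-Nissim Attack.** Dinur and Nissim [DN03] found the threshold for counts. Given random subset sums of $n$ bits with error $o(\sqrt n)$, a linear program recovers all but $o(n)$ of the bits. With error slightly above $\sqrt n$, polynomially many queries can be answered safely. Their result thus consists of an efficient attack together with a defense showing that the attack cannot be improved.

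### 1.1 Motivation and Goals

We want both parts of this result for an arbitrary statistic. The work of Choromanski and Malkin [CM12] points to three difficulties.

**Queries:** In the graph model of [CM12], the answer is a sum over edges picked by a structural rule. Their attack is proved for rules that look only at a public graph. In their *complex setting* the rule looks at the hidden graph. The adversary's program is then nonlinear, and its solutions need not resemble the database. They leave provable attacks in this setting as an open problem.

**Tightness:** Sufficient conditions for one attack say nothing about statistics that violate them. Such a statistic might be safe, or might need a different attack, or might yield only to an exponential-time adversary. We want to know which is the case.

**Data domain:** [CM12] also set the goal of handling exponentially large domains, and reach it for certain linear queries. We want it for nonlinear queries as well.

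### 1.2 Our Results

#### 1.2.1 Arbitrary Statistics

Let the answer to a query $S$ be $h(D\cap S)$. Call $J\subseteq D$ an *$\alpha$-core* if, for random $S$, this answer is within root-mean-square error $\alpha$ of a function of $S\cap J$. The remaining records may affect the answer, but which of them are selected hardly matters. We show that cores govern reconstruction.

**A Negative Result.** From any table of answers with error $\alpha$, an efficient adversary extracts a list containing an $O(\alpha/\sqrt\epsilon)$-core. Apart from an additive logarithmic term, at most an $\epsilon$ fraction of the list is false (Theorem 1). Here "efficient" means polynomial in $n$ and in the ratio of the range of $h$ to $\alpha$. The adversary never evaluates $h$, so $h$ may be secret or intractable.

For example, suppose $h$ has sensitivity 1 and its standard deviation over random halves of $D$ is $\sigma$. Then error $o(\sigma)$ exposes at least $(4-o(1))\sigma^2$ records. For counts, $\sigma^2=|D|/4$, and this is the Dinur-Nissim threshold.

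**Positive Results.** Suppose a core omits a constant fraction of the records, and the prior makes no record nearly certain given the others. We build a mechanism with error $3\alpha$ that hides a constant fraction of the database from every adversary (Theorem 3). Under such priors, our attack and unbounded adversaries therefore have the same threshold for blatant non-privacy, for every statistic (Theorem 4).

At the other extreme, suppose records are independent and the smallest core has expected size $\kappa$. We build a mechanism with error $5\alpha$ whose entire table has entropy $O(1+\kappa\log(en/\kappa))$ (Theorem 5). For sparse databases this shows that our attack extracts the optimal number of records, up to constants (Corollary 2).

Publishing the core does not by itself give either defense, because the function that maps $S\cap J$ to the answer depends on all the other records. Our proofs bound how much an approximation to this function must reveal.

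These optimality results concern fixed tables with mean-square error, and what an adversary can guarantee against *every* accurate mechanism. The defenses are not claimed to be efficient or differentially private.

#### 1.2.2 Graph Databases

Taking records to be edges, our theorems cover every instance of the complex setting in which the answer is a function of the hidden edges in the query. They do not cover instances where absent edges also affect the answer, which [CM12] allow.

We also give an explicit bound for parameters such as the number of bridges or components of the hidden subgraph. If the hidden graph has maximum degree $\Delta$ and each answer has error at most $\alpha$, it can be recovered with $O(\Delta\alpha^2)$ mistakes (Theorem 6).

### 1.3 Related Work

The attack on linear queries has been made tolerant of wild answers [DMT07], faster [DY08], and effective when accurate answers are rare [HMST22]. For a general family of linear queries, discrepancy determines the error needed for differential privacy up to polylogarithmic factors [MN12, NTZ13].

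The closest attack on nonlinear releases is that of Kasiviswanathan, Rudelson and Smith [KRS13]. They turn counts of non-degenerate Boolean predicates, and a class of $M$-estimators, into linear systems. Their adversary need not select subsets, so their model is incomparable with ours. Recent reconstruction bounds for graphs [IPR26, RSWZ26] address particular problems. Levi and Dagan [LD26] obtain reconstruction from membership inference when the adversary designs the data distribution. We know of no earlier attack proved optimal for each nonlinear statistic.

Our attack owes much to junta testing. Blais et al. [BCE+18] gave a relaxed tolerant tester with polynomially many queries. Iyer, Tal and Whitmeyer [ITW21] estimate Talagrand's normalized influences [Tal94] by random restrictions at dyadic rates, and repeatedly sample a coordinate according to the estimates. Our outer loop is theirs. We need almost every sampled coordinate to be correct, and we need estimates that survive adversarial answers. For the latter we use exactly orthogonal batches of queries, in the spirit of [GL89, DY08].

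For large domains we hash coordinates as in [FKR+04] and identify the occupant of a bucket through an error-correcting code, as in sparse recovery [GLPS10]. Selecting records by hash-like predicates appears in the practical attack of [CN20]. The proof of Theorem 5 decomposes a distribution by observing it through a Gaussian channel, an idea we take from [Eld20, EM22].

## 2. RESULTS FOR ARBITRARY STATISTICS

### 2.1 Model and basic definitions

A database is a set $D\subseteq[n]$. A *statistic* is any function $h(\theta,X)\in[-M,M]$, where $X\subseteq[n]$ and $\theta$ is an optional parameter with a public distribution that the adversary can sample. A query is a pair $(\theta,S)$, and its exact answer is
$$F_D(\theta,S)=h(\theta,D\cap S).$$
The parameter can hold random weights or name a coordinate of a vector-valued statistic. It can also be a random set to intersect with $S$, which gives any sampling rates up to $1/2$.

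A *table* is a real function $G$ of the query. We write $\|G\|^2=\mathbb E\,G(\theta,S)^2$, where $S$ is a uniformly random subset independent of $\theta$. Running times count queries, samples and arithmetic operations. We assume $0<\alpha\le M$, enlarging $M$ if needed.

**Definition 1.** *A mechanism is **$\alpha$-accurate** if on every $D$ it outputs a possibly random table $G$ with $\|G-F_D\|\le\alpha$. An **$\alpha$-bounded interactive** mechanism answers each query within $\alpha$ of the truth, and may depend on the whole history.*

Our attack reads polynomially many entries of the table. The adversaries in our positive results may read all of it.

**Definition 2.** *Let $V_D(J)=\mathbb E\,\mathrm{Var}(F_D\mid\theta,\,S\cap J)$. A set $J\subseteq D$ is an **$\alpha$-core** of $D$ if $V_D(J)\le\alpha^2$. The smallest size of an $\alpha$-core is denoted $\kappa_D(\alpha)$.*

**Notations.** Put $\chi_T(S)=(-1)^{|T\cap S|}$. Expand a table as $G(\theta,S)=\sum_T\hat G_\theta(T)\chi_T(S)$, and let $\omega_G(T)=\mathbb E_\theta\hat G_\theta(T)^2$. Then $\|G\|^2=\sum_T\omega_G(T)$. Moreover,
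$$\omega_{F_D}(T)=0\ \text{ unless }T\subseteq D,\qquad V_D(J)=\sum_{T\not\subseteq J}\omega_{F_D}(T).\tag{1}$$
In particular, $V_D(J)=V_D(J\cap D)$, and $V_D$ cannot increase when $J$ grows.

### 2.2 A Negative Result for Every Statistic

**Theorem 1.** *There is an attack that takes only $n,M,\alpha$ and $\epsilon,\delta\in(0,\frac12]$ as parameters and runs in time $\mathrm{poly}(n,M/\alpha,\log\frac1\delta)$, with the following property. For every statistic, every database $D$ and every $\alpha$-accurate mechanism, with probability at least $1-\delta$ it outputs a set $J$ such that*

- *$|J\setminus D|\le\epsilon|J|+\log_2(2/\delta)$, and*
- *$J\cap D$ is an $(18\alpha/\sqrt\epsilon)$-core of $D$.*

**Corollary 1.** *Suppose that adding one record changes $h$ by at most 1, and let $\sigma^2=V_D(\emptyset)$. Whenever the conclusion of Theorem 1 holds, $|J\cap D|\ge4\sigma^2-1296\,\alpha^2/\epsilon$.*

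The following lemma takes the place of the disqualifying lemmas of [DN03, CM12]. Fix $J\subseteq[n]$ and a finite nonempty set of rates $P\subseteq\{1,\frac12,\frac14,\dots\}$. For $i\notin J$, with the convention $0^0=1$, define the *weight*
$$w_i(F)=\sum_{\rho\in P}\ \sum_{T\ni i}\rho(1-\rho)^{|T\setminus J|-1}\,\omega_F(T).$$

**Lemma 1 (Estimation Lemma).** *Let $F$ be any table with values in $[-M,M]$. There is a non-adaptive procedure, running in time $\mathrm{poly}(n,|P|,M/\alpha,\log\frac1\delta)$, that computes numbers $W_i\ge0$ such that with probability at least $1-\delta$ the sum*
$$\sum_{i\notin J}\Big(\sqrt{W_i}-\sqrt{w_i(F)}\Big)^2$$
*is at most*

*(a) $12\alpha^2$, if the answers come from a fixed table $G$ with $\|G-F\|\le\alpha$;*

*(b) $6|P|\alpha^2$, if each answer is within $\alpha$ of $F$ and is otherwise arbitrary.*

The proofs are in Appendix A. The idea is that the weights divide the unexplained variance $V_D(J)$ among the records, and absent records get none of it. By the lemma, the curator can give absent records a total weight of only $O(\alpha^2)$. While the unexplained variance is much larger than this, a record drawn in proportion to its estimated weight is very likely to be real.

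Part (b) lets us handle interaction and large domains together.

**Theorem 2.** *Let records be strings in $\{0,1\}^\ell$, let $|D|\le m$ for a known $m\ge2$, and let query sets be described by circuits. For $\epsilon,\delta\in(0,\frac12]$ there is an attack running in time $\mathrm{poly}(m,\ell,M/\alpha,1/\delta)$ with the following property. For every statistic and every $\alpha$-bounded interactive mechanism, with probability at least $1-\delta$ it outputs $J$ such that $|J\setminus D|\le\epsilon|J|+\log_2(3/\delta)$ and $J\cap D$ is an $O(\alpha\sqrt{(\log m)/\epsilon})$-core of $D$.*

### 2.3 Positive results

Now $D$ is drawn from a prior $\mu$. An adversary is any randomized function of the whole table, and may depend on $h$, $\mu$ and the mechanism. Some condition on $\mu$ is needed, since the prior alone might determine $D$.

**Definition 3.** *For $0<\gamma\le1$, a prior is **$(\gamma,m)$-uncertain** if there are numbers $p_i\le1-\gamma$ with $\sum_ip_i=m$ such that $\Pr[i\in D\mid D\setminus\{i\}]\le p_i$ always holds.*

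Correlations are allowed. For independent records we may take $p_i=\Pr[i\in D]$, and then $m$ is the expected size of the database.

**Theorem 3.** *Fix a statistic, a $(\gamma,m)$-uncertain prior and $\epsilon\in(0,1]$, and let $s=\lfloor(\gamma\epsilon/12)^3m\rfloor$. Let $\mathcal R$ be the set of databases having an $\alpha$-core that omits at least $\epsilon m$ of their records. There is a $3\alpha$-accurate mechanism such that the guess $\hat D$ of every adversary satisfies*
$$\Pr\big[D\in\mathcal R\ \text{ and }\ |\hat D\,\triangle\,D|\le s/6\big]\le4\cdot2^{-s}+e^{-m/3}.$$

The mechanism chooses a small random block of records outside the core. It treats one random half of the block as selected by every query, and discards the other half. A counting argument shows that too many databases could have led to the same table.

Together with Theorem 1 this gives our main result. We say that an adversary *reconstructs* if $|\hat D\triangle D|/m\to0$ in probability as $n\to\infty$.

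**Theorem 4 (Threshold Theorem).** *Consider any sequence of statistics, errors $\alpha=\alpha(n)$, and $(\gamma,m)$-uncertain priors with $\gamma$ fixed and $m\to\infty$. Each of the following statements implies the next.*

1. *For every $\alpha$-accurate mechanism, some computationally unbounded adversary reconstructs.*
2. *$(|D|-\kappa_D(\alpha/3))/m\to0$ in probability.*
3. *For every $\alpha'=o(\alpha)$, the attack of Theorem 1 reconstructs against every $\alpha'$-accurate mechanism, in time $\mathrm{poly}(n,M/\alpha)$.*

The next theorem treats statistics that expose only a small part of the database.

**Theorem 5.** *Fix a statistic and a prior with independent records, and let $\kappa=\mathbb E\,\kappa_D(\alpha)$. There is a deterministic $5\alpha$-accurate mechanism whose output has entropy at most $16\kappa\ln(en/\kappa)+34$ nats.*

**Corollary 2.** *Suppose in addition that each record has probability at most $n^{-\beta}$, where $n^\beta\ge16$.*

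- *Against every $(\alpha/36)$-accurate mechanism, with probability at least $1-\delta$, our attack outputs a list $J$ with at least $\kappa_D(\alpha)$ true records and at most $|J|/4+\log_2(2/\delta)$ false ones.*
- *Against the mechanism of Theorem 5, any adversary whose list $L$ satisfies $\mathbb E|L\cap D|\ge\frac12\mathbb E|L|$ has*
$$\mathbb E|L\cap D|\le\frac{32\kappa}{\beta}+\frac{100}{\beta\ln n}.$$

The proofs are in Appendix B. For Theorem 5, we observe that the table can be approximated from the core and a random half of the other records. On the other hand, a random half of independent records carries at most half of the information that any observation has about them. These two facts force a noisy copy of the table to carry little information beyond the core.

**Remark 1.** The choice of error measure matters in Theorem 4. If all $2^n$ counts must be accurate, an exponential-time adversary tolerates error $o(n)$, far above the threshold for polynomially many queries [DN03].

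**Remark 2.** Each query of Theorem 1 is uniformly distributed, but the queries are correlated. We do not expect independent queries to suffice. For $h(X)=(-1)^{|X|}$ and a table with randomly flipped entries, reconstruction from independent queries is the problem of learning parity with noise.

**Remark 3.** Wild answers and unbounded statistics can be accommodated. Cut the real line into intervals of length $A$ at a random offset, and let $\psi$ give the intervals independent random signs. Then
$$\mathbb E(\psi(x)-\psi(y))^2=2\min(1,|x-y|/A).$$
Regard $\psi$ as part of $\theta$ and consider the statistic $\psi\circ h$, for which $M=1$. The attack can apply $\psi$ to the answers itself. The mechanism of Theorem 3 can publish its table before $\psi$ is applied, with the same proof. Thus Theorems 1, 3 and 4 hold for the error measure $(2\,\mathbb E\min(1,|G-F_D|/A))^{1/2}$, with cores taken for $\psi\circ h$.

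## 3. RESULTS FOR GRAPH FUNCTIONS

### 3.1 Graph model

The possible records are the pairs of $v$ known vertices, and $D$ is the edge set of a hidden graph. A query is a set $S$ of pairs, and its answer is a parameter $h$ of the graph $([v],D\cap S)$. No public base graph is needed.

For the random graph $G(v,p)$, Theorem 4 applies to every graph parameter when $p$ is bounded away from 1 and $pv^2\to\infty$. Corollary 2 applies when $p\le v^{-\Omega(1)}$. This includes parameters that the adversary cannot compute efficiently, such as chromatic number and treewidth.

### 3.2 Negative Results for Graph Models

For many parameters, one use of the Estimation Lemma gives an explicit bound without any prior.

**Theorem 6.** *Let $|h|\le M$, and suppose that joining two isolated vertices always increases $h$ by at least $b>0$, or always decreases it by at least $b$. Let the hidden graph have maximum degree at most $\Delta$, where $\Delta\ge1$. There is a non-adaptive attack, running in time $\mathrm{poly}(v,M/\alpha,\log\frac1\delta)$, that against every $\alpha$-bounded interactive mechanism misclassifies at most $576\,\Delta\alpha^2/b^2$ pairs with probability at least $1-\delta$.*

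The proof is in Appendix A.4.

**Applications.** The hypothesis holds with $b=1$ for the number of components, the matching number, the independence number, the domination number and the maximum cut. On regular graphs of any positive degree, error $o(\sqrt v)$ in any of these reveals all but a vanishing fraction of the edges.

**Bridge-counter model.** The hypothesis also holds for the number of bridges. The bridge example of [CM12] concerns bridges of the public subgraph, and limits the cycles through each edge. Here the bridges are those of the hidden subgraph, and its cycles are unrestricted. For bounded degree the attack makes $O(\alpha^2)$ mistakes, which is the quadratic relation known for sums.

## APPENDIX

## A. NEGATIVE RESULTS: ALGORITHMS AND PROOFS

We first relate the weights to the unexplained variance. For any table $G$,
$$\sum_{i\notin J}w_i(G)=\sum_{T\not\subseteq J}\omega_G(T)\,\varphi(|T\setminus J|),\qquad\text{where }\ \varphi(d)=\sum_{\rho\in P}d\rho(1-\rho)^{d-1}.$$
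The term for $\rho$ is at most $2\int_{\rho/2}^{\rho}d(1-x)^{d-1}\,\mathrm dx$, and these intervals do not overlap. Hence $\varphi(d)\le2$, and
$$\sum_{i\notin J}w_i(G)\le2\|G\|^2.\tag{2}$$

Let $P_m=\{2^{-j}:0\le j\le\lceil\log_2m\rceil\}$. For $1\le d\le m$, some $\rho\in P_m$ lies in $(\frac1{2d},\frac1d]$, and its term is at least $\frac12(1-\frac1d)^{d-1}>\frac16$. So if $P=P_m$ and $|D|\le m$, then (1) gives
$$\sum_{i\notin J}w_i(F_D)\ge V_D(J)/6.\tag{3}$$
Also by (1), $w_i(F_D)=0$ whenever $i\notin D$.

### A.1 Proof of the Estimation Lemma

Let $k$ be the least integer with $2^k\ge n+n|P|M^2/\alpha^2$. A *probe* at rate $\rho$ consists of the following steps, with all random choices independent.

- Draw $\theta$ and a uniform $S\subseteq[n]$. Put each element of $[n]\setminus J$ in a set $R$ with probability $\rho$. Draw uniformly a sequence of distinct nonzero labels $a_1,\dots,a_n\in\mathbb F_2^k$.
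- For each $y\in\mathbb F_2^k$, ask $(\theta,S_y)$, where $S_y=S\,\triangle\,\{i\in R:\langle a_i,y\rangle=1\}$. Let $A(y)$ be the answer, clipped to $[-M,M]$. Clipping never increases an error.
- For $i\in R$ set $c_i(A)=2^{-k}\sum_yA(y)(-1)^{\langle a_i,y\rangle}$. For $i\notin R$ set $c_i(A)=0$.

The procedure runs $t$ independent probes at each rate in $P$ and outputs
$$W_i=W_i(A)=\frac1t\sum_{\text{probes}}c_i(A)^2 .$$
We use the same notation with other values in place of the answers. Write $A=F+N$ on the queries asked. Since $c_i$ is linear,
$$\big|\sqrt{W_i(A)}-\sqrt{W_i(F)}\big|\le\sqrt{W_i(N)}.\tag{4}$$
Distinct labels give orthonormal characters of $y$. So in every probe, for any values $A$,
$$\sum_ic_i(A)^2\le2^{-k}\sum_yA(y)^2.\tag{5}$$

Next we compute expectations for a fixed table $G$. Write $a(U)=\sum_{j\in U}a_j$. Since $\chi_T(S_y)=\chi_T(S)(-1)^{\langle a(T\cap R),y\rangle}$, for $i\in R$ we have
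$$c_i(G)=\sum_{T:\,a(T\cap R)=a_i}\hat G_\theta(T)\chi_T(S),\qquad \mathbb E_{\theta,S}\,c_i(G)^2=\sum_{T:\,a(T\cap R)=a_i}\omega_G(T).$$
The condition on $T$ holds when $T\cap R=\{i\}$. For $i\in T\setminus J$, this event has probability $\rho(1-\rho)^{|T\setminus J|-1}$. For any other $R$ containing $i$, the condition says that a certain nonempty set of labels sums to zero. That has probability at most $1/(2^k-n)$, because each label is uniform on $2^k-n$ values given the others. Therefore, if $\|G\|\le M$,
$$0\le\mathbb E\,W_i(G)-w_i(G)\le\frac{|P|\,\|G\|^2}{2^k-n}\le\frac{\alpha^2}n.\tag{6}$$

Take $t=\lceil C(n|P|M^2/\alpha^2)^2\ln(4n/\delta)\rceil$ for a large constant $C$. By (5), $W_i(F)$ is an average of $t$ independent variables in $[0,|P|M^2]$. Hoeffding's inequality and (6) show that, with probability at least $1-\delta/2$, we have $|W_i(F)-w_i(F)|\le2\alpha^2/n$ for all $i\notin J$. As $(\sqrt x-\sqrt y)^2\le|x-y|$, it follows that
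$$\sum_{i\notin J}\big(\sqrt{W_i(F)}-\sqrt{w_i(F)}\big)^2\le2\alpha^2.\tag{7}$$

**Case (a).** Here $N$ is a fixed table with $\|N\|\le\alpha$ and $|N|\le2M$. By (2) and (6), $\mathbb E\sum_iW_i(N)\le3\alpha^2$. By (5), this sum is an average of $t$ independent variables in $[0,4|P|M^2]$. It is therefore at most $4\alpha^2$ with probability at least $1-\delta/2$. Combining (4) and (7) gives the bound $(2+\sqrt2)^2\alpha^2\le12\alpha^2$.

**Case (b).** Here (5) gives $\sum_iW_i(N)\le|P|\alpha^2$ with certainty. Combining (4) and (7) gives the bound $(\sqrt{|P|}+\sqrt2)^2\alpha^2\le6|P|\alpha^2$. □

### A.2 Proofs of Theorem 1 and Corollary 1

Let $P=P_n$ and $\tau=24\alpha^2/\epsilon$. Starting from $J=\emptyset$, the attack repeats the following round.

- Run the procedure of Lemma 1 for the current $J$, with failure probability $\delta/(2n+2)$. Let $W=\sum_{i\notin J}W_i$.
- If $W\le\tau$, output $J$. Otherwise pick $i\notin J$ with probability $W_i/W$ and add it to $J$.

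There are at most $n+1$ rounds, so all estimates succeed with probability at least $1-\delta/2$.

If the last estimate succeeds, then (3), the triangle inequality and $\epsilon\le\frac12$ give
$$V_D(J)\le6\big(\sqrt\tau+\sqrt{12}\,\alpha\big)^2\le6\big(\sqrt{24}+\sqrt6\big)^2\alpha^2/\epsilon=324\,\alpha^2/\epsilon .$$
So $J\cap D$ is a core of the claimed quality.

In any round with a successful estimate, the elements outside $D$ have total estimated weight at most $12\alpha^2$. A pick in that round is therefore false with probability at most $12\alpha^2/\tau=\epsilon/2$.

Let $f_s$ count the false picks among the first $s$ picks. Stop the process when the attack ends or an estimate fails. Since $1+\epsilon/2\le2^\epsilon$, the stopped sequence $2^{f_s-\epsilon s}$ is a nonnegative supermartingale starting at 1. By the maximal inequality, with probability at least $1-\delta/2$,
$$f_s\le\epsilon s+\log_2(2/\delta)\quad\text{throughout the process.}\tag{8}$$
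Taking $s=|J|$ proves Theorem 1.

For Corollary 1, sensitivity 1 implies that for each $i$,
$$\sum_{T\ni i}\omega_{F_D}(T)=\tfrac14\,\mathbb E\big(F_D(\theta,S\cup\{i\})-F_D(\theta,S\setminus\{i\})\big)^2\le\tfrac14 .$$
By (1), $\sigma^2-V_D(J)$ is the sum of $\omega_{F_D}(T)$ over nonempty $T\subseteq J\cap D$. It is therefore at most $|J\cap D|/4$. □

### A.3 Proof of Theorem 2

We use a binary code $\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ with $\ell'=O(\ell)$ that can be encoded, and decoded from a constant fraction $\zeta>0$ of errors, in polynomial time [Spi96]. When decoding fails, the decoder returns an arbitrary string.

Choose a pairwise independent hash function $g:\{0,1\}^\ell\to[q]$, where $q$ is the least power of two with $q\ge2m^2/\delta$. It is injective on $D$ with probability at least $1-\delta/3$, and we assume that it is. Put
$$P=P_m,\qquad\eta^2=6|P|\alpha^2,\qquad C_0=\big(1+\sqrt{2/\zeta}\big)^2,\qquad\tau=2C_0\eta^2/\epsilon .$$
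Starting from $J=\emptyset$, the attack repeats the following round.

- For each $j\in[\ell']$, partition the domain into the singletons of $J$ and the cells
$$\{u\notin J: g(u)=b,\ \mathrm{Enc}(u)_j=z\},\qquad b\in[q],\ z\in\{0,1\}.$$
Apply Lemma 1(b) with these $|J|+2q$ parts as the ground set and the singletons in the role of $J$. A set of parts is queried by asking for its union, which has a polynomial-size circuit. Call the estimates $W^j_{b,z}$.
- For each $b$, form the word whose $j$-th bit is a $z$ maximizing $W^j_{b,z}$, and decode it to a string $u_b$. Let $\bar W_b=\frac1{\ell'}\sum_{j,z}W^j_{b,z}$.
- If $\sum_b\bar W_b\le\tau$, output $J$. Otherwise pick $b$ with probability proportional to $\bar W_b$ and add $u_b$ to $J$.

We allow at most $\lceil2m+2\log_2(3/\delta)\rceil+1$ rounds, and choose the failure probabilities of the estimates to total at most $\delta/3$.

Consider a round whose estimates succeed. Each part contains at most one record of $D$. So the true weight $w^j_{b,z}$ of a cell is $w_u(F_D)$ if it contains the record $u$, and is zero if it contains none. Let $\bar w_b$ be the weight of the record of $D\setminus J$ that hashes to $b$, or zero if there is none. Set
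$$d_b^2=\frac1{\ell'}\sum_{j,z}\Big(\sqrt{W^j_{b,z}}-\sqrt{w^j_{b,z}}\Big)^2 .$$
Lemma 1 gives $\sum_bd_b^2\le\eta^2$, and the triangle inequality gives $|\sqrt{\bar W_b}-\sqrt{\bar w_b}|\le d_b$.

Call $b$ *bad* if $u_b\notin D\setminus J$. If $b$ is bad and $\bar w_b>0$, then its word differs from the encoding of its record in more than $\zeta\ell'$ positions. At such a position, let $x$ and $y$ be the square roots of the estimates for the correct and the incorrect cell. Then $x\le y$, so
$$(x-\sqrt{\bar w_b})^2+y^2\ge(x-\sqrt{\bar w_b})^2+x^2\ge\bar w_b/2 .$$
Every bad $b$ therefore satisfies $\bar w_b\le2d_b^2/\zeta$, and hence $\bar W_b\le C_0d_b^2$. A pick is bad with probability at most $C_0\eta^2/\tau=\epsilon/2$.

As in (8), with probability at least $1-\delta/3$, the number $f$ of bad picks among the first $s$ always satisfies $f\le\epsilon s+\log_2(3/\delta)$. We also have $s-f=|J\cap D|\le m$. Thus $s\le2m+2\log_2(3/\delta)$, and the attack stops within the allowed rounds. Furthermore,
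$$(1-\epsilon)|J\setminus D|\le(1-\epsilon)f\le\epsilon|J\cap D|+\log_2(3/\delta),$$
which is the claimed bound on false records. At termination, (3) gives $V_D(J)\le6(\sqrt\tau+\eta)^2=O(\alpha^2(\log m)/\epsilon)$. □

### A.4 Proof of Theorem 6

Let $\theta$ contain each pair independently with probability $1/(2\Delta)$, and put $F(\theta,S)=h(D\cap\theta\cap S)$. The adversary obtains this value within $\alpha$ by asking the query $\theta\cap S$. Apply Lemma 1(b) with $J=\emptyset$ and $P=\{1\}$, so that $w_i(F)=\omega_F(\{i\})$. This weight is zero for nonedges.

Let $i$ be an edge. The probability that $\theta$ contains $i$ and no adjacent edge of $D$ is at least
$$\frac1{2\Delta}\Big(1-\frac1{2\Delta}\Big)^{2\Delta-2}\ge\frac1{6\Delta}.$$
For such $\theta$, selecting $i$ always joins two isolated vertices, so $|\hat F_\theta(\{i\})|\ge b/2$. Thus $w_i(F)\ge4\lambda$, where $\lambda=b^2/(96\Delta)$.

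The attack outputs $\{i:W_i\ge\lambda\}$. Each misclassified pair contributes at least $\lambda$ to the sum in Lemma 1. There are therefore at most $6\alpha^2/\lambda=576\,\Delta\alpha^2/b^2$ such pairs. □

## B. POSITIVE RESULTS: MECHANISMS AND PROOFS

Both constructions use tables in which the selection outside a set $J$ is fixed in advance:
$$\Phi_{J,Z}(\theta,S)=h\big(\theta,(S\cap J)\cup(Z\setminus J)\big).$$
If $J\subseteq D$ and $Z\setminus J$ is a uniformly random subset of $D\setminus J$, then
$$\mathbb E_Z\|F_D-\Phi_{J,Z}\|^2=2V_D(J).\tag{9}$$
Indeed, given $\theta$ and $S\cap J$, the values $F_D(\theta,S)$ and $\Phi_{J,Z}(\theta,S)$ are independent and identically distributed.

### B.1 Proof of Theorem 3

The claim is trivial for $s=0$, so assume $s\ge1$.

**The mechanism.** For $D\notin\mathcal R$, publish $F_D$. For $D\in\mathcal R$, fix $U\subseteq D$ such that $|U|\ge\epsilon m$ and $D\setminus U$ is an $\alpha$-core. Consider a uniform $s$-element set $B\subseteq U$ and a uniform subset $Z\subseteq B$. Call $(B,Z)$ *good* if
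$$|Z|\le s/2\qquad\text{and}\qquad\|F_D-\Phi_{D\setminus B,\,Z}\|\le3\alpha .$$
The first condition has probability at least $1/2$. Since $D\setminus B$ is an $\alpha$-core, (9) and Markov's inequality show that the second fails with probability at most $2/9$. So more than a quarter of the pairs are good.

The mechanism draws a uniformly random good pair and publishes $\Phi_{D\setminus B,Z}$. It is $3\alpha$-accurate, and each pair is drawn with probability at most
$$4\cdot2^{-s}\binom{|U|}s^{-1}\le4\Big(\frac s{2\epsilon m}\Big)^s.\tag{10}$$

**Analysis.** Definition 3 implies $\Pr[i\in D\mid D\cap[i-1]]\le p_i$, so $\mathbb E\,2^{|D|}\le e^m$. Hence $\Pr[|D|>2m]\le(e/4)^m\le e^{-m/3}$. It remains to bound the probability that $D\in\mathcal R$, $|D|\le2m$ and $|\hat D\triangle D|\le r$, where $r=s/6$. We may fix the adversary's coins.

Let $H=B\setminus Z$ be the set of discarded records, and let $Q=D\setminus H$. The triple $(Q,Z,H)$ determines $(D,B,Z)$. The published table is $\Phi_{Q\setminus Z,Z}$, so it depends only on $(Q,Z)$. The same is then true of $L=\hat D\setminus Q$. Success requires $|H\triangle L|\le r$.

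Definition 3 gives $\mu(X\cup\{i\})\le(p_i/\gamma)\,\mu(X)$ whenever $i\notin X$. As $|H|\le s$,
$$\mu(D)\le\gamma^{-s}\mu(Q)\prod_{i\in H}p_i.\tag{11}$$

We sum the product of (10) and (11) over successful triples. We use the inequality
$$\sum_{j\le x}\frac{a^j}{j!}\le\Big(\frac ax\Big)^x\sum_{j\ge0}\frac{x^j}{j!}=\Big(\frac{ea}x\Big)^x\qquad(0<x\le a).$$
For fixed $Q$ with $|Q|\le2m$, there are at most $(4em/s)^{s/2}$ sets $Z\subseteq Q$ with $|Z|\le s/2$.

Now fix $Z$ as well, which fixes $L$. If any $H$ succeeds, then $|L|\le s+r$. Each successful $H$ consists of a subset of $L$ and at most $r$ further elements. Hence
$$\sum_{H\text{ successful}}\ \prod_{i\in H}p_i\le2^{s+r}\sum_{j\le r}\frac{m^j}{j!}\le2^{7s/6}\Big(\frac{6em}s\Big)^{s/6}.$$

Finally, $\sum_Q\mu(Q)\le1$. Writing $x=s/m$, the probability in question is at most
$$4\left[\frac x{2\gamma\epsilon}\cdot2^{7/6}\Big(\frac{6e}x\Big)^{1/6}\Big(\frac{4e}x\Big)^{1/2}\right]^s\le4\left[\frac{6x^{1/3}}{\gamma\epsilon}\right]^s\le4\cdot2^{-s}.$$
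Here we used $(12e)^{1/6}(4e)^{1/2}<6$ and $x\le(\gamma\epsilon/12)^3$. □

### B.2 Proof of Theorem 4

Assume statement 1 and fix $\epsilon\in(0,1]$. Apply Theorem 3 with $\alpha/3$ in place of $\alpha$. The resulting mechanism is $\alpha$-accurate, so some adversary reconstructs against it. Since $s=\Theta(m)$,
$$\Pr\big[|D|-\kappa_D(\alpha/3)\ge\epsilon m\big]\le\Pr\big[|\hat D\triangle D|>s/6\big]+4\cdot2^{-s}+e^{-m/3}\longrightarrow0 .$$
This is statement 2.

Now assume statement 2. Increasing $\alpha'$ if necessary, we may take $\alpha'\ge\alpha/n$. Run the attack of Theorem 1 with error $\alpha'$, with $\epsilon=(54\alpha'/\alpha)^2=o(1)$, and with $\delta=1/m$.

With probability $1-o(1)$, the set $J\cap D$ is an $(\alpha/3)$-core, and so $|D\setminus J|\le|D|-\kappa_D(\alpha/3)$. With probability $1-o(1)$ we also have $|D|\le2m$ and
$$|J\setminus D|\le2\epsilon|D|+2\log_2(2m)=o(m).$$
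Statement 3 follows. □

### B.3 A clustering lemma

From now on $\mu$ has independent records. Mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. We need two standard facts.

**Lemma 2 ([GSV05]).** *Let $X$ be a random vector with finite support in a finite-dimensional Euclidean space. Let $Y_t=\sqrt t\,X+\Gamma$ for an independent standard Gaussian vector $\Gamma$. Then $\mathrm{mmse}(t)=\mathbb E\|X-\mathbb E[X\mid Y_t]\|^2$ is nonincreasing, and $I(X;Y_t)=\frac12\int_0^t\mathrm{mmse}(u)\,\mathrm du$. In particular, $\mathrm{mmse}(t)\le2I(X;Y_t)/t$.*

The second is a form of Shearer's inequality. For a distribution $\pi$ on databases, let $\pi'$ be the law of a uniformly random subset of $D\sim\pi$.

**Lemma 3.** $\mathrm{KL}(\pi'\|\mu')\le\frac12\mathrm{KL}(\pi\|\mu)$.

*Proof.* View $D$ as a bit vector, and let subscripts denote marginals. For $R\subseteq[n]$, the chain rule and convexity give
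$$\mathrm{KL}(\pi_R\|\mu_R)=\sum_{i\in R}\mathbb E\,\mathrm{KL}\big(\pi(D_i\mid D_{R\cap[i-1]})\,\|\,\mu_i\big)\le\sum_{i\in R}\mathbb E\,\mathrm{KL}\big(\pi(D_i\mid D_{[i-1]})\,\|\,\mu_i\big).$$
For uniform $R$, the right side averages to $\frac12\mathrm{KL}(\pi\|\mu)$. Since $D\cap R$ is a function of $(R,D_R)$, data processing completes the proof. □

**Lemma 4 (Clustering Lemma).** *Let $\mathcal A$ be a set of databases with $\mu(\mathcal A)=e^{-K}$, all of which have the same set $J$ as an $\alpha$-core. Then there is a table $G$ such that*
$$\mu\{D\in\mathcal A:\|F_D-G\|\le5\alpha\}\ge e^{-16K-18}.$$

*Proof.* We work in the finite-dimensional span of the tables $F_D$ and $\Phi_{J,Z}$. Draw $D$ from $\nu=\mu(\cdot\mid\mathcal A)$, and note that $\mathrm{KL}(\nu\|\mu)=K$. Let $Z$ be a uniform subset of $D$, and let
$$Y=\sqrt t\,F_D+\Gamma,\qquad t=(K+1)/\alpha^2,$$
where $\Gamma$ is a standard Gaussian vector independent of $(D,Z)$. Write $\nu_y$ for the law of $D$ given $Y=y$, and put $I=I(D;Y)=I(F_D;Y)$. Then
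$$\mathbb E\,\mathrm{KL}(\nu_Y\|\mu)=I+K.\tag{12}$$

Since $Y$ and $Z$ are independent given $D$, we have $I=I(Z;Y)+I(D;Y\mid Z)$. We bound both terms using the fact that mutual information is at most the expected divergence from any reference distribution.

For the first term, the law of $Z$ given $Y=y$ is $\nu_y'$. By Lemma 3 and (12),
$$I(Z;Y)\le\mathbb E\,\mathrm{KL}(\nu_Y'\|\mu')\le\tfrac12(I+K).$$
For the second term, take as reference the standard Gaussian centered at $\sqrt t\,\Phi_{J,Z}$. By (9),
$$I(D;Y\mid Z)\le\tfrac t2\,\mathbb E\|F_D-\Phi_{J,Z}\|^2\le t\alpha^2=K+1 .$$
Together these give $I\le3K+2$.

Let $G_y$ be the mean of $F_D$ under $\nu_y$. Lemma 2 and (12) now yield
$$\mathbb E\|F_D-G_Y\|^2\le6\alpha^2,\qquad\mathbb E\,\mathrm{KL}(\nu_Y\|\mu)\le4(K+1).$$
Divide each inequality by its right side and add. Some $y$ makes the resulting sum at most 2, and for this $y$,
$$\mathbb E_{D\sim\nu_y}\|F_D-G_y\|^2\le12\alpha^2,\qquad\mathrm{KL}(\nu_y\|\mu)\le8(K+1).$$

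Let $\mathcal B=\{D\in\mathcal A:\|F_D-G_y\|\le5\alpha\}$. Markov's inequality gives $\nu_y(\mathcal B)\ge13/25>1/2$. Data processing, applied to the indicator of $\mathcal B$, gives
$$8(K+1)\ge\mathrm{KL}(\nu_y\|\mu)\ge\nu_y(\mathcal B)\ln\frac1{\mu(\mathcal B)}-\ln2 .$$
Hence $\ln(1/\mu(\mathcal B))\le16K+18$. □

### B.4 Proofs of Theorem 5 and Corollary 2

Fix a smallest $\alpha$-core $J(D)$ for each $D$. For each set $J$, start with the databases of positive probability that have $J(D)=J$. Apply Lemma 4, remove the resulting cluster, and repeat on the remainder until nothing is left.

On input $D$, the mechanism publishes the table $G$ attached to the cluster of $D$. On databases of probability zero it publishes $F_D$. It is deterministic and $5\alpha$-accurate.

Fix $J$, and let $r_1>r_2>\cdots$ be the measures of the successive remainders, ending with zero. The $j$-th cluster has measure $r_j-r_{j+1}\ge e^{-18}r_j^{16}$. The contribution of these clusters to the entropy of the partition is therefore at most
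$$\sum_j(r_j-r_{j+1})\Big(18+16\ln\frac1{r_j}\Big)\le18r_1+16\int_0^{r_1}\ln\frac1x\,\mathrm dx=34r_1+16r_1\ln\frac1{r_1}.$$

Here $r_1=\Pr[J(D)=J]$. Summing over $J$, the entropy of the output is at most 34 plus 16 times the entropy of $J(D)$. By subadditivity and concavity of entropy, a random subset of $[n]$ with expected size $\kappa$ has entropy at most $\kappa\ln(en/\kappa)$, read as zero when $\kappa=0$. This proves Theorem 5.

The first part of Corollary 2 is Theorem 1 with $\epsilon=1/4$. For the second part, $\kappa\ln(e/\kappa)\le1$, so Theorem 5 gives $I(D;L)\le16\kappa\ln n+50$.

Put $p=n^{-\beta}$ and $f(D,L)=|L\cap D|\ln(1/p)-|L|\ln2$. For every fixed $L$ and a fresh database $D'\sim\mu$,
$$\mathbb E\,e^{f(D',L)}\le\prod_{i\in L}\frac{1+\Pr[i\in D']/p}2\le1 .$$
The variational formula for relative entropy therefore gives $\mathbb Ef(D,L)\le I(D;L)$. Using $\mathbb E|L|\le2\,\mathbb E|L\cap D|$, we obtain
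$$\mathbb E|L\cap D|\cdot\ln\frac1{4p}\le16\kappa\ln n+50 .$$
Since $n^\beta\ge16$, we have $\ln\frac1{4p}\ge\frac\beta2\ln n$, and the claimed bound follows. □
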